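# A Near-Linear-Time FPTAS for Multi-Task Timely Truck Transportation with Integer Time Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A truck must serve $K$ tasks in a given order on a directed network with $n$ nodes and $m$ edges. It chooses paths and speeds to minimize fuel while meeting every pickup and delivery window. Liu, Zeng and Chen gave a $(1+\epsilon)$-approximation in $\tilde O(K^3mn^3/\epsilon^2)$ time for convex fuel functions that can be inverted at unit cost. With the same access to the fuel functions, we give a deterministic $(1+\epsilon)$-approximation that meets all windows exactly and runs in $\tilde O(Km/\epsilon^2)$ time on integer time data. This covers continuous speeds with convex fuel functions when the windows and minimum travel times are integers. It also covers arbitrary fuel functions when all travel times are integers. For unrestricted real data, the time is $\tilde O(Kmn/\epsilon^2)$. The main step allocates execution times to $K$ tasks with non-convex costs and two-sided windows in $\tilde O(K/\epsilon^2)$ time, beyond reading its input. For arbitrary fuel functions, we also prove that our $\tilde O(Km/\epsilon)$ function queries are optimal up to logarithmic factors.

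**KEYWORDS:** Energy-efficient transportation, time windows, speed planning, approximation schemes

## 1 INTRODUCTION

Heavy trucks are about 4% of US vehicles but use about 18% of transportation energy, and fuel is roughly a quarter of their operating cost, according to the figures collected in [11]. A better path or a lower speed can save fuel. Both tend to take more time, which freight contracts limit.

Liu, Zeng and Chen [11] formalized this trade-off for a sequence of tasks as the problem TREK. Time spent on one task is unavailable to the next, while time saved can be lost in waiting for a pickup window. Their main theorem is a fully polynomial-time approximation scheme (FPTAS) whose running time is cubic in both $K$ and $n$. We show that, for integer time data, it is enough to spend $\tilde O(1/\epsilon^2)$ time per task and edge. Throughout, $\tilde O$ hides factors polylogarithmic in $K$, $m$, $1/\epsilon$ and the numerical ranges of the input. Thm. 3.6 gives explicit bounds.

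**Table 1: Algorithms with fuel at most $(1+\epsilon)$ times the optimum.**

| | Speed planning | Tasks | Time constraints | Running time |
|---|---|---|---|---|
| Lorenz and Raz [12] | none | 1 | exact | $\tilde O(mn/\epsilon)$ |
| Ashvinkumar [1] | none | 1 | relaxed by $1+\epsilon$ | $\tilde O(m/\epsilon^9)$ |
| Deng et al. [5] | convex | 1 | exact | $\tilde O(mn^2/\epsilon^2)$ |
| Liu et al. [11] | convex | $K$ | exact | $\tilde O(K^3mn^3/\epsilon^2)$ |
| Here, real data | arbitrary | $K$ | exact | $\tilde O(Kmn/\epsilon^2)$ |
| Here, integer windows and minimum travel times | convex | $K$ | exact | $\tilde O(Km/\epsilon^2)$ |
| Here, integer travel times | arbitrary | $K$ | exact | $\tilde O(Km/\epsilon^2)$ |

**Existing studies.** Tab. 1 lists the closest results.

*Restricted Shortest Path (RSP).* This is the case of one task and fixed speeds. The classical schemes [8, 12] meet the deadline exactly. The faster directed-graph algorithms of Ashvinkumar, Bernstein and Karczmarz [2] and of Ashvinkumar [1] approximate both criteria. Our single-task routine takes three ideas from [1]: measuring a resource by a random clock, running Dijkstra's algorithm for each clock value, and recovering a path by conditional expectations. Inspecting different edges at different frequencies is an idea from [2].

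*Path and speed planning.* Deng et al. [5] treat one task, and [11] treats many. As in [11], we first compute a time–fuel trade-off for each task and then combine the trade-offs. Both steps are carried out differently here.

*Timing a fixed sequence.* Fast algorithms are known when the costs are convex [9, 14]. Path selection makes the cost of a task non-convex [11], so they do not apply. Gao, Birge and Gupta [7] approximate multiperiod knapsack, a maximization problem whose constraints correspond to deadlines alone.

**Contributions.**

▷ We combine $K$ arbitrary trade-offs under two-sided windows in time near-linear in $K$ (Thm. 3.4). This step needs no integrality.

▷ We obtain an FPTAS for TREK in $\tilde O(Km/\epsilon^2)$ time under either integrality condition of Tab. 1, and in $\tilde O(Kmn/\epsilon^2)$ time otherwise (Thms. 3.5 and 3.6). Up to logarithms, these bounds improve on [11] by factors of $K^2n^3$ and $K^2n^2$.

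▷ For arbitrary fuel functions, we prove that $\Omega(Km/\epsilon)$ queries are necessary (Thm. 4.1). We also show that the problem contains a $(\min,+)$-convolution test of length $\Theta(\sqrt{Km}/\epsilon)$ (Thm. 4.2).

## 2 MODEL AND PROBLEM FORMULATION

### 2.1 System Model

The network is a directed graph $G=(V,E)$ without self-loops, with $n=|V|$, $m=|E|$ and $n=O(m)$. Task $i\in\{1,\dots,K\}$ leads from stop $\sigma_{i-1}$ to stop $\sigma_i$. We assume that the stops are not all equal. The truck must reach $\sigma_i$ by time $T_i^{\rm in}$ for $i\ge1$, and may not leave it before $T_i^{\rm out}$ for $i<K$. Pickup and delivery windows reduce to this form [11, Sec. 2.2].

For each task and edge there is a set of *options* $(t,c)$. An option traverses the edge in time $t\ge0$ using fuel $c\in[c^l,c^u]$, where $c^l>0$ and $c^u$ are given. Put $R=c^u/c^l$. A *query* specifies a task, an edge and a number $y$. It returns a fastest option with fuel at most $y$, or reports that there is none. We assume that all minima are attained, as they are for finite or compact option sets.

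In [11], the options form the graph of a convex decreasing function that depends on the load. A query then amounts to evaluating and inverting this function, which [11, Lem. 7.5] counts as constant time. We charge unit time for a query, a real arithmetic operation, a comparison, rounding, $\exp$ and $\log$.

The near-linear bound needs one of the following conditions, where $W$ is a positive integer.

* **(I)** All option times are integers, and all window endpoints lie in $[0,W]$.
* **(C)** Each option set is the graph of a convex non-increasing function on a real interval whose left endpoint is an integer. All window endpoints are integers in $[0,W]$.

Thus (C) includes the continuous-speed model of [11] whenever the windows and the travel times at maximum speed are multiples of a common time unit.

### 2.2 Problem Formulation

A *route* $P_i$ for task $i$ is a simple path from $\sigma_{i-1}$ to $\sigma_i$ with an option on each edge. Write $t(P_i)$ for its total time. Routes $P_1,\dots,P_K$ are *feasible* if the departure times

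$$b_0=T_0^{\rm out},\qquad b_i=\max\{b_{i-1}+t(P_i),\,T_i^{\rm out}\}\tag{1}$$

satisfy $b_{i-1}+t(P_i)\le T_i^{\rm in}$ for $1\le i\le K$. Unrolling (1) gives the equivalent conditions of [11, Thm. 4.1]:

$$\sum_{i=p+1}^{q}t(P_i)\le T_q^{\rm in}-T_p^{\rm out}\qquad(0\le p<q\le K).\tag{2}$$

TREK asks for feasible routes of minimum total fuel, denoted OPT. Replacing a route by a faster one preserves feasibility.

### 2.3 Challenges

A solution can use about $Kn$ edges. Rounding the fuel on each edge therefore calls for about $Kn/\epsilon$ fuel levels in every task. To remove the factor $n$, we make the rounding errors within a task cancel. To remove the factor $K$, we must discard most partial solutions at each stop. The windows make this difficult: a plan for several tasks can be cheaper and faster than a feasible plan and still miss an intermediate deadline.

## 3 A FASTER FPTAS FOR TREK

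Fix $\epsilon\in(0,1]$ and put $\delta=\epsilon/36$.

### 3.1 Discretizing the Options

We first reduce (C) to (I).

**Lemma 3.1.** *Assume (C), and let $N=\lceil KnR/\delta\rceil$. Replace each option $(t,c)$ by $(\lceil Nt\rceil,c)$ and multiply the window endpoints by $N$. The new instance satisfies (I) with bound $NW$, and its feasible solutions are feasible in the original instance. If the original instance is feasible, the new optimum is at most $(1+\delta)\mathrm{OPT}$.*

*Proof.* See Appendix 6.1. □

Next we query a short list of values $y$. The option returned for $y$ is *listed* with *price* $y$, which is an upper bound on its fuel.

**Lemma 3.2.** *There is $\kappa=\Theta(\delta^{-1}\log(Kn/\delta))$ for which the following holds. We can either detect infeasibility, or compute $c_0>0$ and at most $\kappa$ listed options per task and edge such that:*

1. *every route of listed options has price in $[c_0,Cc_0]$, where $C=4K^2n^3/\delta$ and an empty route is given price $c_0$;*
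2. *some feasible solution of listed options has price at most $(1+2\delta)\mathrm{OPT}$.*

*This takes $O(Km(\kappa+\log\log 4R))$ queries and $O(Km(\kappa+\log n\log\log 4R))$ time.*

*Proof.* See Appendix 6.2. □

For the rest of Sec. 3, only listed options are used, and $c(\cdot)$ denotes price.

### 3.2 A Menu of Routes for Each Task

**Lemma 3.3.** *Given a task and $B>0$, we can compute $O(1/\delta)$ routes with the following property. For every route $P$ with $B/2<c(P)\le B$, some computed route $Q$ satisfies*

$$t(Q)\le t(P),\qquad c(Q)\le(1+12\delta)c(P).$$

*The time is $O(mn\kappa/\delta)$. Under (I), the property can be obtained for all such $P$ with $t(P)\le W$ in time $O(m\delta^{-2}\log^3(2KmW/\delta))$.*

*Proof.* See Appendix 6.3. □

The faster routine stores travel times in a table indexed by the remaining budget, and interpolates between its entries. Interpolation acts as unbiased rounding. Options of price about $c$ use a budget grid of spacing about $\sqrt c$. This keeps the rounding variance proportional to the price, and it gives every price scale the same bound on work.

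### 3.3 Merging the Menus under Time Windows

Suppose that task $i$ has a finite menu $\mathcal M_i$ of routes. A *plan* on $(p,q]$ selects one menu entry for each of the tasks $p+1,\dots,q$. Its time $t(P)$ and price $c(P)$ are the sums over these entries.

**Theorem 3.4.** *Let the menus have nonnegative real times and prices in $[1,C]$, and suppose that they admit a feasible plan on $(0,K]$. Algorithm 1 returns a feasible plan whose price is at most $\frac{1+\delta}{1-\delta}$ times the minimum. Its running time is*

$$O\Big(\sum_i|\mathcal M_i|+K\delta^{-2}\log^2(2K)\log^2(2KC)\Big).$$

*Proof.* The algorithm is described below and analyzed in Appendix 6.4. □

**Normalization.** If $T_i^{\rm out}>T_i^{\rm in}$, subtract their difference from $T_i^{\rm out}$ and from the window endpoints of all later stops. Every feasible plan left $\sigma_i$ exactly at $T_i^{\rm out}$, so the set of feasible plans is unchanged. Also put $T_K^{\rm out}=T_K^{\rm in}$. Now the deadline at stop $i$ is equivalent to $b_i\le T_i^{\rm in}$.

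**Plan summaries.** The *trajectory* of a plan $P$ on $(p,q]$ from time $a$ starts at $b_p=a$ and follows the recurrence in (1), whether or not deadlines are met. Write $P(a)=b_q$. The plan is *feasible from $a$* if $b_i\le T_i^{\rm in}$ for $p<i\le q$. Every $b_i$ is non-decreasing in $a$.

As is standard in vehicle routing [13], there are numbers $F(P)$ and $L(P)$ such that

$$P(a)=\max\{a+t(P),F(P)\},\qquad P\text{ is feasible from }a\iff a\le L(P).$$

For a single task $i$, they are $F=T_i^{\rm out}$ and $L=T_i^{\rm in}-t$. For a concatenation of two plans, $F=\max\{F_1+t_2,F_2\}$. Its latest start is $L=\min\{L_1,L_2-t_1\}$ if $F_1\le L_2$, and $L=-\infty$ otherwise.

We say that $P$ *waits from $a$* if $a+t(P)<F(P)$. In that case its trajectory has $b_j=T_j^{\rm out}$ for some $j\in(p,q]$.

**Blocks.** Halve $(0,K]$ recursively to obtain a binary tree of *blocks* of height $H=\lceil\log_2K\rceil$. Each stop index $0<r<K$ is the split point of exactly one block. Put

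$$\eta=\frac{\delta}{9(H+1)},\qquad \alpha_k=9\eta(k+1)\le\delta\quad(0\le k\le H).$$

For each block $I$ we build a list $\mathcal Q_I$ of plans, ignoring the windows. At a leaf, start with the menu. At an internal block, start with all concatenations of plans from the children's lists. Keep one fastest plan in each price range $[(1+\eta)^j,(1+\eta)^{j+1})$. This is the usual balanced merging for knapsack problems (see, e.g., [3]). If $I$ has height $k$, then for every plan $P$ on $I$ there is $Q\in\mathcal Q_I$ with

$$t(Q)\le t(P),\qquad c(Q)\le(1+\eta)^{k+1}c(P)\le(1+\alpha_k)c(P).\tag{3}$$

**Labels and centers.** A *label* $(a,y)$ at stop $p$ records a feasible plan on $(0,p]$ with departure time $a$ and price at most $y$. We call $y$ its *cost*. The algorithm keeps a set $S_p$ of labels, with minimum cost $\mu_p$. A block $I=(p,q]$ has two *centers*, namely $\mu_p$ and

$$\theta_I=\min\{\,y+3c(Q):(a,y)\in S_p,\ Q\in\mathcal Q_I,\ Q\text{ waits from }a\,\}.\tag{4}$$

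The plans in (4) need not be feasible. If the set is empty, $\mu_p$ is the only center. The *cells* of $I$ are the half-open intervals obtained by cutting the real line at the points

$$\gamma\pm\big((1+\eta)^j-1\big),\qquad j=0,1,2,\dots,$$

for each center $\gamma$.

> **Algorithm 1** Merge$(\mathcal M_1,\dots,\mathcal M_K)$
>
> 1. Build all lists $\mathcal Q_I$. Set $S_0=\{(T_0^{\rm out},0)\}$.
> 2. For $q=1,\dots,K$:
>    * Let $U_q$ consist of the labels $\big(Q(a),\max\{y+c(Q),\mu_{q-1}\}\big)$, over all blocks $I=(p,q]$, all $(a,y)\in S_p$, and all $Q\in\mathcal Q_I$ feasible from $a$.
>    * If $q<K$, take the cells of the block that is split at $q$. Form $S_q$ by keeping, for each cell, one earliest label of $U_q$ with cost in that cell.
>    * If $q=K$, set $S_K=U_K$.
> 3. Return the plan of a cheapest label in $S_K$.

The cells are narrow near the centers, so little is lost there. Far from both centers, we show that either the plan in (3) can be used directly, or a cheaper continuation exists from a label in $S_p$.

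### 3.4 Proposed FPTAS

> **Algorithm 2** Fast-TREK
>
> 1. Under (C), apply Lem. 3.1.
> 2. Apply Lem. 3.2, and stop if the instance is infeasible. Divide all prices by $c_0$.
> 3. For each task $i$, let $\mathcal M_i$ be the union of the outputs of Lem. 3.3 for $B=1,2,4,\dots,2^{\lceil\log_2C\rceil}$. Use the faster routine if (I) now holds.
> 4. Return Merge$(\mathcal M_1,\dots,\mathcal M_K)$.

**Theorem 3.5.** *Algorithm 2 is deterministic and detects infeasible instances. On a feasible instance, it returns routes that meet every time window and use at most $(1+\epsilon)\mathrm{OPT}$ fuel.*

**Theorem 3.6.** *Under (I) or (C), Algorithm 2 runs in time*

$$O\Big(\frac{Km}{\epsilon^2}\log^4\frac{2KmRW}{\epsilon}\Big).$$

*Without either condition, it runs in time*

$$O\Big(\frac{Kmn}{\epsilon^2}\log^4\frac{2Km}{\epsilon}+Km\log n\log\log4R\Big).$$

*In all cases it makes $O\big(Km(\epsilon^{-1}\log(2Kn/\epsilon)+\log\log4R)\big)$ queries.*

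*Proof.* Both theorems are proved in Appendix 6.5. □

## 4 LIMITS ON FURTHER IMPROVEMENT

Both results in this section use finite option sets satisfying (I). They make no claim about convex fuel functions. Let $K,\ell\ge1$ and $N\ge2$ be integers, and put $m=6\ell+2$ and $\epsilon=1/(6N)$.

**Theorem 4.1.** *Any algorithm that finds a feasible $(1+\epsilon)$-approximation under (I) with probability at least $2/3$ makes $\Omega(Km/\epsilon)$ queries in the worst case. This holds even for $R,W=O(K/\epsilon)$.*

The *convolution test* of length $\nu$ takes integer sequences $(A_i)_{0\le i<\nu}$, $(B_j)_{0\le j<\nu}$ and $(D_k)_{0\le k\le2\nu-2}$. It asks whether $A_i+B_j<D_{i+j}$ for some $i,j$. This is a decision form of $(\min,+)$-convolution [4].

**Theorem 4.2.** *Let $\nu=N\lfloor\sqrt{K\ell}\rfloor$, so that $\nu^2=\Theta(Km/\epsilon^2)$. A convolution test of length $\nu$, with entries of absolute value at most an integer $M\ge1$, reduces in $O(K+m+\nu)$ time to finding a $(1+\epsilon)$-approximation for one TREK instance. The instance satisfies (I), has $R,W=O(KM/\epsilon)$, and its queries take constant time.*

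*Proof.* Both theorems are proved in Appendix 6.6. □

On these instances, our running time corresponds to the quadratic algorithm for the convolution test. Thm. 4.2 is only a reduction, and we assume no hardness conjecture.

## 5 CONCLUSION

TREK admits an FPTAS that meets every window exactly and is near-linear in the number of tasks. Under (I) or (C), it is also near-linear in the size of the network. We leave open whether the remaining factor $n$ can be removed for unrestricted real data, and whether convex fuel functions permit a better dependence on $\epsilon$. The results are worst-case bounds, and the algorithm has not been evaluated on highway traces.

## 6 APPENDIX

### 6.1 Proof of Lem. 3.1

Times are rounded up, so feasibility transfers to the original instance. A query to the new instance is answered by rounding the original answer.

Take an optimal original solution and put $\zeta=\delta/R$. On an edge with fuel function $f$, chosen time $t$ and minimum time $t^l$, use instead the time $t'=(1-\zeta)t+\zeta t^l$. Convexity gives

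$$f(t')\le(1-\zeta)f(t)+\zeta f(t^l)\le(1+\delta)f(t).$$

Consider one constraint of (2), with integer right side $J$. The minimum times of the edges used in it have an integer sum $J^l\le J$.

If $J^l=J$, all these edges have $t=t'=t^l$, and rounding changes nothing. Otherwise $J^l\le J-1$, so their times $t'$ sum to at most $J-\zeta$. Rounding up to multiples of $1/N$ adds at most $Kn/N\le\zeta$. The constraint holds in both cases. □

### 6.2 Proof of Lem. 3.2

We estimate OPT by the bottleneck method of [12]. Call $y$ *sufficient* if some feasible solution uses only options of fuel at most $y$. To test this, query $y$ for every task and edge, find a fastest route for each task by Dijkstra's algorithm, and check the windows.

If $c^u$ is not sufficient, the instance is infeasible. Otherwise, binary search finds the least sufficient $y^*=2^jc^l$ with integer $j\ge0$ in $O(\log\log4R)$ tests. An optimal solution uses some option of fuel greater than $y^*/2$. With $\mathrm{LB}=y^*/2$, we therefore have

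$$\mathrm{LB}\le\mathrm{OPT}\le2Kn\,\mathrm{LB}.$$

Put $c_0=\delta\,\mathrm{LB}/(Kn)$. Query the prices $c_0(1+\delta)^j$ for $j\ge0$, up to the first one that is at least $2Kn\,\mathrm{LB}$. Every route then has price at most $4Kn^2\mathrm{LB}=Cc_0$.

In an optimal solution, replace each option of fuel $c$ by the option listed at the least queried price that is at least $c$. The time does not increase, and the price is at most $(1+\delta)c+c_0$. Including empty routes, the total price is at most $(1+\delta)\mathrm{OPT}+Knc_0\le(1+2\delta)\mathrm{OPT}$. □

### 6.3 Proof of Lem. 3.3

Let the task lead from $s$ to $d$. If $s=d$, return the empty route. Otherwise it suffices to find walks, since deleting cycles increases neither time nor price.

**Real times.** We use the classical rounding of [8, 12]. Round prices up to positive multiples of $\delta B/n$. For each node and each of the $O(n/\delta)$ rounded budgets up to $2B$, compute the least time from $s$ by dynamic programming. Return a fastest walk to $d$ for each budget that is a multiple of $\delta B$, whenever one exists.

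This takes $O(mn\kappa/\delta)$ time. One returned walk is no slower than $P$ and has price at most $c(P)+2\delta B\le(1+4\delta)c(P)$.

**Integer times.** Now assume (I). Put

$$g=\lceil\delta^{-1}\ln(4(W+1))\rceil,$$

and rescale prices so that $B=g/\delta$. Delete options of price above $B$, and raise prices below $g/n$ to $g/n$. Write $\bar c(Q)$ for the modified price of a walk $Q$. In the rest of this proof, the price $c$ of a single option is its modified price.

For real $x$ and integer $h\ge1$, let $[x]_h$ be the random rounding of $x$ to the two nearest multiples of $h$ that has mean $x$. It equals $x$ if $x$ is a multiple of $h$. Every expectation below is an explicit sum of at most four terms, so the algorithm uses no randomness.

An option is *light* if $c<1$. Otherwise it belongs to *class $h$*, where $h\in\{1,2,4,\dots\}$ satisfies $h^2\le c<4h^2$.

*The table.* We define $A_v(x)$ for nodes $v$ and integers $x\le2B$. For $x\le0$, put $A_v(x)=W+1$. For $x\ge1$, put $A_s(x)=0$. For $x\ge1$ and $v\ne s$, the entry $A_v(x)$ will be the least of the following candidates.

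* **Idle:** $A_v(x-1)$.
* **Light:** for each light option $(t,c)$ on an edge $(u,v)$,
$$t+\mathbb E\,A_u([x-c]_1)=t+(1-c)A_u(x)+cA_u(x-1).$$
* **Heavy:** for each edge $e=(u,v)$ and each nonempty class $h$ on it, $\mathbb E\,Y_{e,h}([x]_h)$. Here, for multiples $x'$ of $h$,
$$Y_{e,h}(x')=\min_{(t,c)\text{ in class }h\text{ on }e}\big\{t+\mathbb E\,A_u([x'-c]_h)\big\}.$$

*Computing the table.* Process $x$ in increasing order. In a heavy candidate we have $x'<x+h$ and $c\ge h$, so $[x'-c]_h\le x'-h<x$. Idle and heavy candidates therefore use only earlier entries. Take their minima as the initial keys in Dijkstra's algorithm, with key $0$ at $s$.

When $u$ is extracted, fix $A_u(x)$ at its key and offer its light candidates to the unextracted neighbors. Since $A_u(x)\le A_u(x-1)$, these candidates are at least $A_u(x)$. Hence keys are extracted in non-decreasing order, and no candidate from $u$ could improve a node extracted earlier. Each entry thus equals its least candidate. We store a pointer to that candidate, compressing consecutive idle pointers.

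For the running time, split class $h$ on an edge into the $3h$ groups $jh\le c<(j+1)h$, where $h\le j<4h$. For fixed $x'$, the expression defining $Y_{e,h}(x')$ is affine in $(t,c)$ within each group. It is minimized over a group in $O(\log\kappa)$ time by binary search on a precomputed convex hull.

There are $O(B/h)$ values of $x'$, each evaluated once. Each edge and class therefore needs $O(B)$ hull searches, and there are $O(\log B)$ classes. The best light candidate needs one hull search per edge and value of $x$. Since $B=O(\delta^{-2}\log2W)$, the total time is

$$O\big(m\kappa\log\kappa+mB(\log B\log\kappa+\log n)\big)=O\big(m\delta^{-2}\log^3(2KmW/\delta)\big).$$

*A moment bound.* A light *move* from $x$ uses a fixed light option and ends at $x''=[x-c]_1$. A heavy move draws $x'=[x]_h$, selects an option of class $h$ that may depend on $x'$, and ends at $x''=[x'-c]_h$. In both cases let $\xi=x''-(x-c)$. We claim that

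$$\mathbb E\exp(\pm\delta\xi-\delta^2c)\le1.\tag{5}$$

For a light move, $\mathbb E\xi=0$, $|\xi|\le1$ and $\mathbb E\xi^2\le c$. The claim follows from $e^z\le1+z+z^2$ for $|z|\le1$.

For a heavy move, we use Hoeffding's lemma [10]: a mean-zero variable $Z$ supported in an interval of length $h$ satisfies $\mathbb Ee^{\lambda Z}\le e^{\lambda^2h^2/8}$. Applying it to the second rounding conditionally on $x'$, and then to the first, gives $\mathbb Ee^{\pm\delta\xi}\le e^{\delta^2h^2/4}$. Since $c\ge h^2$, (5) follows.

*The table is small enough.* For every walk $P$ from $s$ to $v$ and every integer $x\le 2B$,

$$A_v(x)\le t(P)+(W+1)\exp\big(\delta((1+\delta)\bar c(P)-x)\big).\tag{6}$$

This is immediate if $x\le0$ or $v=s$. Otherwise, induct on the number of edges. Let $(t,c)$ be the last option of $P$, on the edge $(u,v)$. The move that always uses this option gives $A_v(x)\le t+\mathbb EA_u(x'')$. By induction, this is at most

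$$t(P)+(W+1)\exp\big(\delta((1+\delta)\bar c(P)-x)\big)\;\mathbb E\exp(-\delta\xi-\delta^2c).$$

Now (5) proves (6).

*Recovering walks.* For each positive multiple $x_0\le2B$ of $g$ with $A_d(x_0)\le W+\frac14$, we construct a walk backwards. A state $(v,x,Q)$ consists of a table position and a walk $Q$ from $v$ to $d$. Start at $(d,x_0,\emptyset)$, and define

$$\Psi=t(Q)+A_v(x)+\tfrac14\exp\big(\delta(x-x_0+(1-\delta)\bar c(Q))\big).$$

While $v\ne s$, follow the stored candidate. An idle step lowers $x$ without changing $A_v(x)$, so it decreases $\Psi$.

A light or heavy candidate defines a move, in which the heavy case uses the minimizer of $Y_{e,h}(x')$. Each outcome prepends the chosen option to $Q$ and goes to $(u,x'')$. The sum of the first two terms of $\Psi$ is preserved in expectation. The third term is multiplied by $\exp(\delta\xi-\delta^2c)$. By (5), one of the at most four outcomes does not increase $\Psi$, and we choose it.

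Throughout, $\Psi\le A_d(x_0)+\frac14<W+1$. All three terms are nonnegative, so $x$ stays positive. The third term and the choice of $g$ then give

$$(1-\delta)\bar c(Q)\le x_0+g.\tag{7}$$

Thus $\bar c(Q)\le3B$, and $Q$ never has more than $3n/\delta$ edges. The procedure reaches $s$ in $O(n/\delta)$ steps, with $t(Q)\le A_d(x_0)+\frac14$. All $O(1/\delta)$ recoveries take $O(n/\delta^2)$ time together.

*The guarantee.* Let $P$ be a route with $B/2<c(P)\le B$ and $t(P)\le W$. None of its options was deleted, and $\bar c(P)\le c(P)+g$. Let $x_0$ be the least multiple of $g$ that is at least $(1+\delta)\bar c(P)+g$. Then $x_0\le((1+\delta)^2+2\delta)B\le2B$.

By (6), $A_d(x_0)\le t(P)+\frac14$. A walk $Q$ is therefore recovered for $x_0$, and $t(Q)\le t(P)+\frac12$. Both times are integers, so $t(Q)\le t(P)$. Finally, (7) and $g<2\delta c(P)$ give

$$c(Q)\le\frac{(1+\delta)(c(P)+g)+3g}{1-\delta}\le\frac{(1+\delta)(1+2\delta)+6\delta}{1-\delta}\,c(P)\le(1+12\delta)c(P).\qquad\square$$

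### 6.4 Proof of Thm. 3.4

Every label records a feasible plan whose price is at most the label's cost. Each leaf list contains a fastest menu entry, and each $S_q$ contains an earliest label of $U_q$. By induction, $S_q$ contains a label no later than the departure time of any feasible plan on $(0,K]$ at stop $q$. In particular, $S_q$ is nonempty. The maximum in the definition of $U_q$ ensures that

$$0=\mu_0\le\mu_1\le\dots\le\mu_K.$$

For a block $I=(p,q]$, put $\Delta_I=\mu_{q-1}-\mu_p$. If $I_1,I_2$ are its children, then $\Delta_{I_1}+\Delta_{I_2}\le\Delta_I$.

The first lemma repairs missed deadlines using a cheapest label.

**Lemma 6.1.** *Let $Q$ be a plan on a block $(p,q]$, with trajectory $(b_i)$ from some starting time. Suppose that it meets the deadline at $j\in(p,q]$ and misses a deadline in $(p,j)$. Then there are $(a',y')\in S_p$ and a plan $P'$ on $(p,j]$, feasible from $a'$, such that*

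$$P'(a')\le b_j,\qquad y'+c(P')\le\mu_{q-1}+c(Q).$$

*Proof.* Let $i\in(p,j)$ be the last index with $b_i>T_i^{\rm in}$. A cheapest label of $S_i$ has time at most $T_i^{\rm in}<b_i$ and cost $\mu_i\le\mu_{q-1}$.

Any two blocks are nested or disjoint. Hence a block ending strictly between $p$ and $q$ starts at or after $p$. Tracing the label's predecessors therefore reaches some $(a',y')\in S_p$. The traced plan on $(p,i]$ is feasible from $a'$ and has price at most $\mu_i-y'$.

Append the entries of $Q$ on $(i,j]$. On this part, the new trajectory is no later than the old one, which meets all deadlines there. □

The next lemma is the core of the proof. It crosses a block in one step when possible and recurses otherwise, a pattern loosely analogous to space–time decompositions of stencil computations [6].

**Lemma 6.2.** *Let $I=(p,q]$ have height $k$. Let $(a,y)\in S_p$, and let $P$ be a plan on $I$ that is feasible from $a$. Then $U_q$ contains a label $(b,z)$ with*

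$$b\le P(a),\qquad z\le y+c(P)+\alpha_k\big(c(P)+\Delta_I\big).$$

*Proof.* We induct on $k$. Choose $Q\in\mathcal Q_I$ as in (3), so that in particular $c(Q)\le2c(P)$.

If $I$ is a leaf, then $Q$ is feasible from $a$ and $Q(a)\le P(a)$. Also $y\ge\mu_p=\mu_{q-1}$. Thus $(Q(a),y+c(Q))\in U_q$, and (3) gives the claim.

Now let $I$ be split at $r$ into $I_1,I_2$, and write $\Delta=\Delta_I$. We first bound the cost of passing through the two children.

*Recursive bound.* Let $(a',y')$ be any label in $S_p$, let $P'$ be any plan on $I$ feasible from $a'$, and let $\gamma$ be a center of $I$. We claim that $U_q$ contains a label of time at most $P'(a')$ and cost at most

$$y'+c(P')+(\alpha_{k-1}+3\eta)\big(c(P')+\Delta\big)+\eta|y'-\gamma|.\tag{8}$$

Split $P'$ into $P_1',P_2'$. By induction, $U_r$ has a label of time at most $P_1'(a')$ and cost

$$z_1\le Y:=y'+c(P_1')+\alpha_{k-1}\big(c(P_1')+\Delta_{I_1}\big).$$

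The cell containing $z_1$ has length at most $\eta(1+|z_1-\gamma|)$. The function $z\mapsto z+\eta(1+|z-\gamma|)$ is increasing. Hence $S_r$ has a label that is no later and costs at most $Y+\eta(1+|Y-\gamma|)$. Since $c(P')\ge1$,

$$1+|Y-\gamma|\le|y'-\gamma|+3\big(c(P')+\Delta\big).$$

The plan $P_2'$ is feasible from the time of this label. Applying the induction hypothesis to $I_2$ and using $\Delta_{I_1}+\Delta_{I_2}\le\Delta$ proves (8).

We record two weaker forms. Since $\alpha_{k-1}+3\eta\le1$, the bound (8) is at most

$$y'+2c(P')+\Delta+\eta|y'-\gamma|.\tag{9}$$

If $y'+c(P')\le\mu_{q-1}+w$ for some $w$, take $\gamma=\mu_p\le y'$. Then (9) is at most

$$\mu_p+2\big(y'-\mu_p+c(P')\big)+\Delta\le\mu_p+3\Delta+2w.\tag{10}$$

Put $Z=c(P)+\Delta$. There are three cases.

*Case 1: $|y-\gamma|\le6Z$ for some center $\gamma$.* Apply (8) to $(a,y)$ and $P$. The cost is at most $y+c(P)+(\alpha_{k-1}+9\eta)Z$, as required.

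In the remaining cases, $y$ is more than $6Z$ away from every center. In particular,

$$y>\mu_p+6Z\ge\mu_{q-1}.$$

*Case 2: $Q$ does not wait from $a$.* Then

$$Q(a)=a+t(Q)\le a+t(P)\le P(a)\le T_q^{\rm in}.$$

If $Q$ is feasible from $a$, then $(Q(a),y+c(Q))\in U_q$, and (3) gives the claim.

Otherwise apply Lem. 6.1 with $j=q$, followed by (10) with $w=c(Q)$. This gives a label of time at most $P(a)$ and cost at most $\mu_p+3\Delta+4c(P)\le\mu_p+4Z<y$.

*Case 3: $Q$ waits from $a$.* By (4), the center $\theta_I$ exists, and $\theta_I\le y+3c(Q)\le y+6Z$. Since $|y-\theta_I|>6Z$, it follows that

$$y>\theta_I+6Z.$$

Let $(a^*,y^*)$ and $Q^*$ attain the minimum in (4), so that $\theta_I=y^*+3c(Q^*)$. The trajectory of $Q^*$ from $a^*$ equals $T_j^{\rm out}\le T_j^{\rm in}$ at some $j\in(p,q]$. The trajectory of $P$ from $a$ is at least $T_j^{\rm out}$ there. Any feasible plan ending at $j$ with time $T_j^{\rm out}$ can therefore be continued by the entries of $P$ on $(j,q]$. The result is feasible and ends by $P(a)$.

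Suppose first that $Q^*$ misses no deadline in $(p,j)$. Continue its prefix on $(p,j]$ in this way, and apply (9) to $(a^*,y^*)$ with $\gamma=\theta_I$. The cost is at most

$$y^*+2\big(c(Q^*)+c(P)\big)+\Delta+3\eta\,c(Q^*)\le\theta_I+2Z<y.$$

Otherwise, continue the plan given by Lem. 6.1 in the same way. Apply (10) with $w=c(Q^*)+c(P)$. Since $\mu_p\le y^*$, the cost is at most

$$\mu_p+3\Delta+2c(Q^*)+2c(P)\le\theta_I+3Z<y.\qquad\square$$

**Approximation ratio.** Apply Lem. 6.2 to the root block, the label in $S_0$, and a cheapest feasible plan $P^*$. Since $\Delta_{(0,K]}=\mu_{K-1}\le\mu_K$, we obtain

$$\mu_K\le(1+\delta)c(P^*)+\delta\mu_K.$$

The returned plan has price at most $\mu_K\le\frac{1+\delta}{1-\delta}c(P^*)$.

**Running time.** By induction, labels at stop $q$ have cost at most $qC$. All costs and centers therefore lie in $[0,3KC]$. Hence each list $\mathcal Q_I$, and each $S_q$ with $q<K$, has size $O(J)$, where $J=\eta^{-1}\log(2KC)$.

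A logarithm and a rounding locate a cost in either center's grid. If each grid is numbered from left to right, the sum of the two indices identifies the cell. Plans are stored by their summaries and pointers. Each of the $2K-1$ blocks thus needs $O(J^2)$ time to build its list, compute (4), and generate and place its labels. Adding the time to read the menus proves the theorem. □

### 6.5 Proofs of Thms. 3.5 and 3.6

Lems. 3.1 and 3.2 show that infeasibility is detected correctly. On a feasible instance, they give a feasible solution of listed options with price at most $(1+\delta)(1+2\delta)\mathrm{OPT}$, measured before rescaling. Under (I), each of its routes takes time at most the bound on the window endpoints, by (2).

By Lem. 3.3, each of these routes can be replaced by a menu entry that is no slower and has at most $1+12\delta$ times its price. The menus therefore admit a feasible plan. By Thm. 3.4, the output is feasible, and its fuel is at most

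$$(1+\delta)(1+2\delta)(1+12\delta)\frac{1+\delta}{1-\delta}\,\mathrm{OPT}\le e^{18\delta}\,\mathrm{OPT}=e^{\epsilon/2}\,\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.$$

For the running time, put $\Lambda=\log(2Km/\epsilon)$. Then $\log C=O(\Lambda)$ and $\kappa=O(\Lambda/\epsilon)$. Step 3 makes $O(K\Lambda)$ calls to Lem. 3.3, and Step 4 takes $O(K\Lambda^4/\epsilon^2)$ time. Under (C), the bound $W$ in Lem. 3.3 becomes $W\lceil KnR/\delta\rceil$. Adding the time of Lem. 3.2 gives both stated bounds. All queries are made in Lem. 3.2. □

### 6.6 Proofs of Thms. 4.1 and 4.2

We encode sequence indices in one criterion and values in the other, as in the knapsack reductions of [4].

Take two terminals. In each direction, join them by one direct edge and by $\ell$ three-edge paths with new internal nodes. This gives $m=6\ell+2$. The $K$ tasks alternate between the two directions. A *gadget* is a task together with a three-edge path in its direction, so there are $K\ell$ gadgets.

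Put $J=3M+1$ and $T=J(4N+1)$. Each direct edge has the single option $(T,1/K)$. Edges that lie on no route of a task receive this option for that task too. All earliest leaving times are $0$, and all deadlines are $KT-1$.

Each gadget has integer arrays $(a_i)_{0\le i<N}$, $(b_j)_{0\le j<N}$ and $(d_k)_{0\le k\le2N-2}$, with entries in $[-M,M]$. Its three edges have, respectively, the options

$$\big(J(2N-i)+a_i,\ N+i\big),\qquad\big(J(2N-j)+b_j,\ N+j\big),\qquad\big(J(k+1)-d_k,\ 3N-k\big).$$

On each edge, time strictly decreases as fuel increases. A query therefore reads at most one array entry, whose position depends only on the query. Also $R,W=O(KMN)$.

The choice $(i,j,k)$ has

$$\text{time }T+J(k-i-j)+a_i+b_j-d_k,\qquad\text{fuel }5N+i+j-k.$$

Call it a *witness* if $k=i+j$ and $a_i+b_j<d_k$. Since $J>3M$, a choice has time at most $T-1$ and fuel at most $5N$ exactly when it is a witness. The choice $(1,0,0)$ always has time at most $T-1$, so the instance is feasible.

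Using only direct edges misses the last deadline. Using two or more gadgets costs at least $6N+4$. With $f=(K-1)/K$, the feasible solutions of fuel less than $5N+1+f$ are therefore exactly those with one witness and $K-1$ direct edges. They have fuel $5N+f$. Since $\epsilon(5N+f)<1$, every $(1+\epsilon)$-approximation exhibits a witness whenever one exists.

*Thm. 4.1.* Take $M=1$. Set all array entries to zero, except for one entry $a_i=-1$ chosen uniformly among the $K\ell N$ positions in the $a$-arrays. A witness exists, and every witness identifies this position.

Fix the random choices of an algorithm that makes at most $q$ queries, and follow its execution on the all-zero answers. It inspects at most $q$ positions, and its output identifies at most one more. Its success probability is therefore at most $(q+1)/(K\ell N)$. Averaging over its random choices gives $q\ge\frac23K\ell N-1=\Omega(Km/\epsilon)$.

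*Thm. 4.2.* Assign a gadget to each pair $0\le p,q<\lfloor\sqrt{K\ell}\rfloor$, with

$$a_i=A_{pN+i},\qquad b_j=B_{qN+j},\qquad d_k=D_{(p+q)N+k}.$$

Give all other gadgets zero arrays. A witness exists exactly when the convolution test has a positive answer. Queries read the input sequences directly, so only the graph and the tasks have to be written down. □
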